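# A short convergence proof of the revised rectangular algorithm for a class of DC optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Kuno's revised rectangular algorithm minimizes a convex function minus an additively separable convex function over a bounded polyhedron. We derive its convergence theorem from one inequality, which bounds the relaxation gap on a rectangle in terms of the length removed by the next cut. With a positive tolerance $\epsilon$, the algorithm stops at an $\epsilon$-optimal solution. Under the best-bound rule, the objective values of the relaxed solutions tend to the optimal value along every infinite branch. The proof uses no subsequence, derivative or Lipschitz constant, and requires only that the component functions be convex and continuous.

**Keywords** Global optimization · DC optimization · Branch-and-bound · Rectangular algorithm · ω-subdivision

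## 1 Introduction

The rectangular algorithm of Falk and Soland [1] is a classical branch-and-bound method for separable nonconvex optimization. In 2022, Kuno [3] applied it to DC functions with a separable subtrahend. To permit warm starts, he removed the rectangle from the constraints of each relaxation, as Soland [6] had done for concave costs. The main theorem of [3], Theorem 4.3, states that the revised algorithm still converges under ω-subdivision.

The difficulty with ω-subdivision is that nested rectangles need not shrink to a point. The textbook treatment [2,7] passes to a subsequence on which the same coordinate is always cut and the cut points converge to an end of the limiting edge. The proof in [3] follows this plan. It distinguishes whether that edge collapses, and if so, extracts a further subsequence to identify a limit of the secants through one-sided derivatives. For a related algorithm for sums of sigmoids, Udell and Boyd [8] bound the number of subproblems. As we recall it, their argument uses bounds on slopes to keep each cut away from the ends of its edge.

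In this paper, we add the secant error at the cut point to the error at its mirror image in the edge. The slope of the secant cancels, and the remainder is controlled by continuity alone. This bounds the relaxation gap in terms of the decrease in the sum of the edge lengths. Both finite termination and convergence follow because that sum stays positive.

The ingredients have precedents. The fact that a cut point becomes an endpoint drives the proofs in [2,3,7], and the reflection is the one in Mercer's variant of Jensen's inequality [4]. Rashwan [5] bounds the depth of a search tree in monotonic optimization by a decrease in coordinate sums. What we contribute is their combination in Lemma 3.1, which replaces the subsequence arguments. No result of these works is assumed below.

Section 2 describes the problem and the algorithm, and Section 3 proves the theorem. Section 4, which the proof does not need, gives two consequences and an example delimiting the theorem.

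## 2 DC optimization and the revised rectangular algorithm

Let $D\subset\mathbb R^n$ be a bounded polyhedron with nonempty interior, and let $M^1=\prod_{j=1}^n[s_j^1,t_j^1]$ be the smallest rectangle containing it. We consider

$$
\left|\begin{array}{ll}
\text{minimize} & f(\mathbf x)=g(\mathbf x)-\displaystyle\sum_{j=1}^n h_j(x_j)\\
\text{subject to} & \mathbf x\in D,
\end{array}\right. \tag{1}
$$

where $g$ is convex and continuous on $D$, and each $h_j$ is convex and continuous on $[s_j^1,t_j^1]$. This includes the setting of [3], where $g:\mathbb R^n\to\mathbb R$ is convex and each $h_j:\mathbb R\to\mathbb R$ is strictly convex, since such functions are continuous. Let $z$ denote the optimal value of (1), which is attained by compactness.

### 2.1 Relaxation on a rectangle

Let $M=\prod_j[s_j,t_j]\subset M^1$, with $s_j<t_j$ for all $j$. Denote by $c_j^M$ the affine function agreeing with $h_j$ at $s_j$ and $t_j$. The error $e_j^M=c_j^M-h_j$ is concave on $[s_j^1,t_j^1]$ and vanishes at $s_j$ and $t_j$. Therefore

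$$
e_j^M(x)\ge0\ \text{ if } x\in[s_j,t_j],\qquad e_j^M(x)\le0\ \text{ if } x\notin(s_j,t_j). \tag{2}
$$

For the second inequality, note that a positive value at some $x<s_j$ would force $e_j^M(s_j)>0$ by concavity on $[x,t_j]$. The case $x>t_j$ is symmetric.

The relaxation associated with $M$ minimizes the convex function

$$
\overline f^M(\mathbf x)=g(\mathbf x)-\sum_{j=1}^n c_j^M(x_j)=f(\mathbf x)-\sum_{j=1}^n e_j^M(x_j)
$$

over the whole of $D$. Let $\boldsymbol\omega^M$ be any minimizer, which may lie outside $M$, and let $\beta^M=\overline f^M(\boldsymbol\omega^M)$. By (2),

$$
\beta^M\le\overline f^M(\mathbf x)\le f(\mathbf x),\qquad \forall\,\mathbf x\in D\cap M. \tag{3}
$$

### 2.2 The algorithm

For a tolerance $\epsilon\ge0$, the algorithm of [3] runs as follows.

**algorithm** revised_rectangular

0° Set $\mathscr L\leftarrow\emptyset$, $\mathscr T\leftarrow\{M^1\}$ and $\alpha\leftarrow+\infty$.

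1° *(Bounding)* For each $M\in\mathscr T$, compute $\boldsymbol\omega^M$ and $\beta^M$, and if $f(\boldsymbol\omega^M)<\alpha$, set $\mathbf x^*\leftarrow\boldsymbol\omega^M$ and $\alpha\leftarrow f(\mathbf x^*)$. Then set $\mathscr L\leftarrow\{M\in\mathscr L\cup\mathscr T\mid\alpha-\beta^M>\epsilon\}$. If $\mathscr L=\emptyset$, return $\mathbf x^*$.

2° *(Branching)* Select a rectangle $M$ and remove it from $\mathscr L$. Choose an index $k$ maximizing $e_k^M(\omega_k^M)$. Divide $M$ into two *children* by cutting $[s_k,t_k]$ at $\omega_k^M$. Let $\mathscr T$ consist of these children, and go to 1°.

The selection in 2° is arbitrary unless specified. The *best-bound rule* selects a rectangle with the smallest $\beta^M$.

The rectangle selected in 2° satisfies

$$
0\le\epsilon<\alpha-\beta^M\le f(\boldsymbol\omega^M)-\beta^M=\sum_{j=1}^n e_j^M(\omega_j^M)\le n\,e_k^M(\omega_k^M). \tag{4}
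$$

Thus $e_k^M(\omega_k^M)>0$. The description in [3] tests this condition before cutting, and (4) shows that the test always succeeds. By (2), we have $s_k<\omega_k^M<t_k$, so both children again have edges of positive length.

The generated rectangles form a binary tree with root $M^1$. If the algorithm does not terminate, the tree is infinite. By always moving to a child with infinitely many descendants, we then obtain an *infinite branch*

$$
M^1\supset M^2\supset\cdots\supset M^i\supset\cdots, \tag{5}
$$

in which $M^{i+1}$ is a child of $M^i$. As in Section 4 of [3], superscript $i$ refers to the $i$th rectangle of such a sequence. Thus $\boldsymbol\omega^i=\boldsymbol\omega^{M^i}$ and $\beta^i=\beta^{M^i}$.

## 3 Convergence of the algorithm

Let $\ell(M)=\sum_j(t_j-s_j)$ be the sum of the edge lengths of $M$. For $\delta\ge0$, let

$$
\mu(\delta)=\max\left\{|h_j(x)-h_j(y)|\ \middle|\ 1\le j\le n,\ \ x,y\in[s_j^1,t_j^1],\ \ |x-y|\le\delta\right\}.
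$$

The function $\mu$ is nondecreasing, and $\mu(\delta)\to0$ as $\delta\to0$ by uniform continuity.

**Lemma 3.1** *If the algorithm divides $M$, then each child $M'$ of $M$ satisfies*

$$
f(\boldsymbol\omega^M)-\beta^M\le 2n\,\mu\big(\ell(M)-\ell(M')\big).
$$

*Proof* We suppress the indices $k$ and $M$ on $s,t,c,h,e$. Let $x=\omega_k^M$, and let $x'=s+t-x$ be its mirror image in $[s,t]$. Since $c$ is affine, $c(x)+c(x')=h(s)+h(t)$. Since $e(x')\ge0$ by (2), we have

$$
e(x)\le e(x)+e(x')=h(s)+h(t)-h(x)-h(x').
$$

Pairing $s$ with $x$ and $t$ with $x'$ bounds the right-hand side by $2\mu(x-s)$. The other pairing bounds it by $2\mu(t-x)$. The decrease $\ell(M)-\ell(M')$ is either $x-s$ or $t-x$, so the claim follows from (4). □

The other fact we need is the usual invariant of branch-and-bound.

**Lemma 3.2** *After each bounding step, either $\alpha\le z+\epsilon$, or $\beta^M\le z$ for some $M\in\mathscr L$.*

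*Proof* The rectangles generated but not divided so far cover $D$. One of them, say $M$, contains an optimal solution, and $\beta^M\le z$ by (3). If $M\notin\mathscr L$, it was discarded when $\alpha\le\beta^M+\epsilon\le z+\epsilon$, and $\alpha$ never increases. □

The two lemmas yield Theorem 4.3 of [3].

**Theorem 3.3** *Under the assumptions of Section 2,* revised_rectangular *has the following properties.*

*(a) If $\epsilon>0$, it stops after finitely many iterations, and $f(\mathbf x^*)\le z+\epsilon$.*

*(b) If $\epsilon=0$ and it stops, then $\mathbf x^*$ is an optimal solution of (1).*

*(c) If it does not stop and uses the best-bound rule, then $f(\boldsymbol\omega^i)\to z$ along every infinite branch (5). In particular, every accumulation point of $\{\boldsymbol\omega^i\}$ is an optimal solution of (1).*

*Proof* At termination $\mathscr L$ is empty, so $f(\mathbf x^*)=\alpha\le z+\epsilon$ by Lemma 3.2. This gives (b) and the inequality in (a).

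(a) Choose $\delta>0$ with $2n\mu(\delta)\le\epsilon$. By (4) and Lemma 3.1, passing from a rectangle to a child decreases $\ell$ by more than $\delta$. Since $\ell$ stays positive, the binary tree has depth less than $\ell(M^1)/\delta$ and is finite. Each branching step divides a new node, so the algorithm stops.

(c) Apply Lemma 3.2 just before $M^i$ is selected. The first alternative gives $\beta^i<\alpha-\epsilon\le z$, and the second gives $\beta^i\le z$ by the best-bound rule. As $\boldsymbol\omega^i\in D$, Lemma 3.1 yields

$$
0\le f(\boldsymbol\omega^i)-z\le f(\boldsymbol\omega^i)-\beta^i\le2n\,\mu\big(\ell(M^i)-\ell(M^{i+1})\big). \tag{6}
$$

The positive decreasing sequence $\{\ell(M^i)\}$ converges, so the right-hand side tends to zero. The last assertion follows because $D$ is closed and $f$ is continuous on it. □

## 4 Remarks on the theorem

### 4.1 Two consequences

In case (c), we have $z\le\alpha\le f(\boldsymbol\omega^i)$ once $M^i$ has been bounded. Hence $\alpha\to z$, and every accumulation point of the incumbents $\mathbf x^*$ is also optimal.

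Suppose next that each $h_j$ is Lipschitz on $[s_j^1,t_j^1]$ with constant $L>0$. Such an $L$ always exists for convex functions that are finite on $\mathbb R$. Then $\mu(\delta)\le L\delta$, and the depth of the tree in (a) is less than $2nL\,\ell(M^1)/\epsilon$. In (c), summing (6) gives

$$
\sum_{i=1}^\infty\big(f(\boldsymbol\omega^i)-z\big)\le2nL\,\ell(M^1).
$$

### 4.2 The role of the branch in (c)

Statement (c) concerns a nested sequence, here as in [3]. It can fail for the sequence of all selected rectangles, even under the assumptions of [3].

Take $\epsilon=0$ and the best-bound rule, with

$$
D=[0,1]^2,\qquad g(\mathbf x)=x_1^2+x_2,\qquad h_1(x)=h_2(x)=x^2 .
$$

Then $f(\mathbf x)=x_2(1-x_2)$ and $z=0$. For $M=[s,t]\times[0,1]$, we have $\overline f^M(\mathbf x)=(x_1-s)(x_1-t)$ and $\beta^M=-(t-s)^2/4$. We may therefore let the relaxation return $((s+t)/2,\,0)$ if $s=0$, and $((s+t)/2,\,1/2)$ otherwise.

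Since $\alpha=0$ from the first iteration on, no rectangle of this form is discarded. Nor can one stay in $\mathscr L$ forever. If it did, with bound $-\eta<0$, the algorithm would never stop, and every rectangle $N$ selected afterwards would satisfy $f(\boldsymbol\omega^N)-\beta^N\ge\eta$. By Lemma 3.1, each of these divisions would decrease $\ell$ by at least a fixed positive amount. As in the proof of (a), there could be only finitely many of them, a contradiction.

Each rectangle $[0,t]\times[0,1]$ is cut at $x_1=t/2$, because $e_2^M(0)=0$. Consequently, $[2^{-r},2^{1-r}]\times[0,1]$ is generated and selected for every $r\ge1$. The relaxed solutions of these rectangles converge to $(0,1/2)$, where $f=1/4>z$.
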